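\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{On the Power of Active Learning in Low-Rank and Polynomial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing which points to label is known to help greatly in linear models. For low-rank models, it has been unclear whether it helps at all once incoherence and distributional assumptions are dropped. This paper determines the distribution-free label complexity of pool-based active learning for such models. We lift a design criterion, similar to the least-activated-feature-abundance criterion of Lu, Huang and Du, to products of many predictions. With the lifted criterion we prove that an $m\times n$ matrix of rank $r$ can be learned to error $\eps$, on any pool of entries, from
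$\tilde O\big(r(m+n)+r\sqrt{mn/\eps}+r(m+n)\sigma^2/\eps\big)$
labels. Here $\sigma$ is the noise level, and the error is either the mean squared error for bounded real entries or the fraction of wrong entries over any field. For noiseless square matrices the bound is $rn/\sqrt\eps$, whereas every non-adaptive design needs order $\min\{n^2,rn/\eps\}$ labels. More generally, any model whose predictions have degree $k$ in $p$ parameters can be learned from $\tilde O(p\,\eps^{-(1-1/k)}+p\sigma^2/\eps)$ labels. Finally, we construct hard instances showing that the general bound is optimal up to logarithms for each fixed $k$, and that the matrix bound is optimal up to logarithms and a factor $r^{o(1)}$. The results concern labels only; our algorithm is not computationally efficient.
\end{abstract}

\section{Introduction}
Labels are often the main cost of fitting a model. In pool-based active learning, the learner sees a collection of unlabeled points, asks for the labels of a few, and must predict the rest. For a linear model with $p$ parameters the benefit is well understood. Random sampling can need $p/\eps$ noiseless labels to reach error $\eps$, because some feature directions are rarely activated. A design that makes every direction abundant needs only about $p$ labels \cite{kw,chenprice}.

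Many models in use are linear in each group of parameters but not in all of them together. Examples are low-rank matrices in recommendation, low-rank tensors, and tasks that share a linear representation. Adaptive sampling has been studied for these models as well \cite{ks13,ks14,balcan}. The guarantees assume that the matrix is incoherent on at least one side and that any entry may be requested. In a pool, neither need hold. A user can rate only the items she has seen, and a few users may have tastes that nobody else shares.

Without such assumptions, the best bounds we know of leave the label complexity of an $n\times n$ matrix of rank $r$ anywhere between $rn+1/\eps$ and the passive rate $rn/\eps$. We settle the resulting question:
\begin{center}
\textbf{How many labels does active learning need for a low-rank model on an \emph{arbitrary} pool?}
\end{center}

\subsection{Our Contributions}
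Our method resembles an idea of Lu, Huang and Du \cite{lhd} from multitask reinforcement learning. They show that mean squared error controls worst-case squared error up to a factor $\kappa$, the inverse of the smallest eigenvalue of the feature covariance. They call $\kappa$ the least-activated-feature-abundance (LAFA) criterion, and they choose the sampling distribution from what has already been learned so that $\kappa$ is about the feature dimension.
\begin{itemize}
\item We apply a bound of this kind to products of $L$ predictions and then take an $L$-th root. The resulting criterion $\kappa_L$ is as large as the whole matrix for $L=1$, but it falls polynomially with $L$. We show that every error function of mean square at most $q$ lies under an envelope of mean at most $\kappa_Lq$, and that fewer than $L$ pool points specify the envelope.
\item We give an algorithm that learns these envelopes for $L=1,2,4,\dots$, using each as the sampling distribution for the next. It needs $\tilde O(rn/\sqrt\eps)$ noiseless labels for square matrices and $\tilde O(p\,\eps^{-(1-1/k)})$ for any model of degree $k$. It tolerates noise and arbitrary misspecification. To our knowledge, no polynomial improvement on the passive rate was known for arbitrary pools.
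\item We prove matching lower bounds. For matrices and tensors they capture the dependence on the rank up to a factor $e^{O(\sqrt{\log r})}$. We also show that the improvement is impossible without adaptivity.
\end{itemize}

\section{Related Work}
We discuss the closest results first, and then the sources of our tools.

In matrix completion, Srebro et al.\ \cite{srebro} obtained distribution-free passive bounds by counting sign patterns. In the noiseless case, that method gives $\tilde O(r(m+n)/\eps)$ samples. Noisy bounds such as Klopp's \cite{klopp} scale with the larger of the noise level and the entry size, so they do not improve as $\sigma\to0$. Krishnamurthy and Singh \cite{ks13,ks14} and Balcan and Zhang \cite{balcan} showed that adaptivity removes incoherence on one side. Ramazanli and P\'oczos \cite{ramazanli} refined the dependence on the row and column spaces. These algorithms may read whole rows or columns. Foucart et al.\ \cite{foucart} and Chen et al.\ \cite{cxy} allow arbitrary patterns but do not choose which entries to observe.

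In active classification, Hanneke and Yang \cite{hy} bounded the minimax label complexity by the VC dimension and the star number. For matrices of rank $r$ over $\F_2$ these are $\Theta(r(m+n))$ and $mn$, which gives the gap quoted in the introduction. They also showed that both ends of their range occur for some classes, so these two parameters cannot decide our question. Dasgupta \cite{dasgupta} and Price and Zhou \cite{pz} gave guarantees in terms of instance-dependent quantities, without evaluating them for low-rank models.

In active regression, Chen and Price \cite{chenprice} obtained optimal bounds for linear models. For nonlinear classes, one can sample each point in proportion to the largest share of the error that it can carry \cite{chenprice,eigel,adcock}. This is the case $L=1$ of our method. It gives nothing for matrices, because a single entry is a matrix of rank one.

That a design can make $\kappa$ equal to the dimension is the theorem of Kiefer and Wolfowitz \cite{kw}. Applying such a bound in a tensor power appears in Barvinok's approximation of norms by polynomials \cite{barvinok}. R\'onyai et al.\ \cite{rbg} used the dimension of a space of products to count zero patterns. Our envelopes are the conditional distributions of Shtarkov's normalized maximum likelihood \cite{shtarkov}. Describing a superset by a short fingerprint is the container method \cite{kleitman,bms,st}, and our argument is close in spirit to that of Campos and Samotij \cite{cs}. The hard instances use the graphs of Ruzsa and Szemer\'edi \cite{rs}, in the way that progression-free sets are used to place independent products inside a matrix product \cite{cw}.

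\section{Problem Setup}
\subsection{Notations}
Let $[n]=\{1,\dots,n\}$. We treat two losses together.
\begin{itemize}
\item In the \emph{exact setting}, $\F$ is any field, and $|a|$ is $1$ for $a\ne0$ and $0$ for $a=0$.
\item In the \emph{real setting}, $\F=\R$ and $|a|$ is the usual absolute value.
\end{itemize}
In both, $|ab|=|a||b|$ and $|a+b|\le|a|+|b|$. A \emph{pool} is a set $\cX$ of $N$ points with a known distribution $\mu$ of full support. For $h:\cX\to\F$, put $\|h\|^2=\E_{x\sim\mu}|h(x)|^2$. Then $\|\cdot\|$ obeys the triangle inequality, and $\|f-y\|^2$ is the probability of a mistake or the mean squared error. We write $C$ for universal constants. The notation $\tilde O$ hides a fixed power of $\log(2Npk/(\eps\delta))$.

\subsection{Polynomial Models}
\textbf{Polynomial Model Assumption.} The model is a known nonempty class $\cF=\{f_\theta:\theta\in\Theta\}$ of functions $\cX\to\F$, where $\Theta\subseteq\F^p$ is arbitrary. For each $x$, the map $\theta\mapsto f_\theta(x)$ is a polynomial of degree at most $k$.

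The unknown target is any function $y:\cX\to\F$, and $\OPT=\inf_{f\in\cF}\|f-y\|^2$. For matrices of rank at most $r$, the pool is a subset of $[m]\times[n]$ and $f(i,j)=\langle u_i,v_j\rangle$, so $p=r(m+n)$ and $k=2$. For tensors of order $k$, side $n$ and CP rank at most $r$, the degree is $k$ and $p=krn$.

\textbf{Remark 1.} A finite pool with known $\mu$ is no restriction when unlabeled data are free. By Technical Lemma T.2, the losses $|f-y|^2$ have pseudo-dimension $O(p\log(2kp))$. Standard uniform convergence therefore lets us replace an unknown distribution on any domain by the empirical distribution of $\tilde O(p/\eps^2)$ unlabeled draws. This costs an additive $O(\eps)$ in error, since our output lies in $\cF$.

\textbf{Remark 2.} Only pool points may be labeled, and this matters. If every entry of an exactly low-rank matrix could be read, one could sample until a mistake appears, read its row and column, and subtract a rank-one term. That takes $r(m+n)+\tilde O(r/\eps)$ queries.

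\subsection{Active Learning Procedure}\label{sec:proc}
The algorithm works in epochs. An epoch starts with a model $f$ whose error is presumed to be at most $q$. It learns a small region containing most of that error, and then refits on the region. We need five definitions. The noise level $\sigma$ is specified in Section~\ref{sec:assume}.

\textbf{The lifted criterion.} Let $R_L$ be the dimension of the space of functions on $\cF$ spanned by the products
$g\mapsto g(x_1)\cdots g(x_j)$, with $0\le j\le L$ and $x_1,\dots,x_j\in\cX$. Define
\[
\kappa_L=R_L^{1/L}.
\]

\textbf{Parameters.} Put $\eps_0=\eps/3$, and let $s^\star$ be the least integer with $4^{-s^\star}\le\eps_0$. Set
\[
J=\lceil\log_2(2^{11}/\eps_0)\rceil,\quad I=\lceil\log_2p\rceil,\quad T=2^{19}(I+1),\quad \delta'=\frac{\delta}{4s^\star(IT+1)},\quad \Lambda=\ln\frac{4NJ}{\delta}.
\]
In an epoch with parameter $q$, set $\alpha=2^{-11}q$ and $\lambda=\alpha/(8(I+1))$. Note that $\lambda=32q/T$.

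\textbf{Cells.} A cell is a pair $(x,t)$ with $x\in\cX$ and $t\in\{2^{-1},\dots,2^{-J}\}$. Its mass is $\rho(x,t)=\mu(x)t$, so the total mass is below one. To \emph{probe} $(x,t)$ is to compute the average $\bar y(x,t)$ of the first $\max\{1,\lceil2\sigma^2\Lambda/t\rceil\}$ labels at $x$, requesting those not yet seen. Define
\[
A_c(h)=\{(x,t):|h(x)|>c\sqrt t\},\qquad M(g)=\{(x,t):|g(x)-\bar y(x,t)|>2\sqrt t\}.
\]
A probe reveals, for every $g$, whether the cell is in $M(g)$.

\textbf{Containers.} Given $f$ and $q$, let $\cH=\{g-f:g\in\cF,\ \|g-f\|^2\le q\}$. Fix $L\ge1$. For a sequence $S=(x_1,\dots,x_j)$ with $j\le L$, let
\[
G(S)=\E_{x_{j+1},\dots,x_L\sim\mu}\ \sup_{h\in\cH}\prod_{a=1}^L|h(x_a)|^2 ,
\]
where the points are drawn independently. For $j<L$, define the envelope and its container by
\[
w_S(x)=q\kappa_L\frac{G(S,x)}{G(S)},\qquad C_S=\{(x,t):w_S(x)>16t\},
\]
with $w_S=0$ if $G(S)=0$. Let $\cC_L$ be the family of these containers. It has at most $(N+1)^{L-1}$ members, and constructing it takes no labels.

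\textbf{Batches.} For a set of cells $\Omega$, the call $\textsc{Batch}(\Omega,K)$ probes $\lceil2\rho(\Omega)\lambda^{-1}\ln(2K/\delta')\rceil$ independent draws from $\rho$ conditioned on $\Omega$. It defines $\hat\rho(A)$ as $\rho(\Omega)$ times the fraction of draws in $A$. If $\Omega$ is empty, then $\hat\rho=0$.

\begin{algorithm}[ht]
\caption{Learning the Sampling Region for $(f,q)$}
\begin{algorithmic}[1]
\STATE $\Omega_0\gets$ the only member of $\cC_1$
\FOR{$i=1,\dots,I$}
\STATE $\Omega_i\gets\emptyset$
\FOR{$T$ rounds}
\STATE $\hat\rho\gets\textsc{Batch}(\Omega_{i-1},(N+1)^{2^i})$
\STATE Choose $\hat C\in\cC_{2^i}$ maximizing $\hat\rho\big((\hat C\cap M(f))\setminus\Omega_i\big)$
\STATE $\Omega_i\gets\Omega_i\cup(\hat C\cap\Omega_{i-1})$
\ENDFOR
\ENDFOR
\RETURN $\Omega_I$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Refitting on the Learned Region}
\begin{algorithmic}[1]
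\STATE $f\gets$ any member of $\cF$
\FOR{$s=0,\dots,s^\star-1$}
\STATE $q\gets4^{-s}$, and $\Omega\gets$ Algorithm 1 on $(f,q)$
\STATE $\hat\rho\gets\textsc{Batch}(\Omega,(44kNJ)^p)$
\STATE Look for $g\in\cF$ with $\|g-f\|^2\le q$, \ $\rho(A_4(g-f)\setminus\Omega)\le\alpha$ \ and \ $\hat\rho(M(g))\le\alpha$
\STATE If there is one, set $f\gets g$
\ENDFOR
\RETURN $\hat f=f$
\end{algorithmic}
\end{algorithm}

\section{Assumptions}\label{sec:assume}
\textbf{Label assumption.} In the exact setting, a query at $x\in\cX$ returns $y(x)$, and $\sigma=0$. In the real setting it returns $y(x)+\xi$, where the noises $\xi$ are independent, centered and $\sigma$-sub-Gaussian for a known $\sigma\ge0$. A point may be queried repeatedly, and each query counts as one label.

\textbf{Range assumption.} In the real setting, $y$ and all members of $\cF$ take values in $[0,1]$ on the pool.

The second assumption fixes the scale of $\eps$. We place no condition on the pool, on $\mu$, or on the coherence or conditioning of the target. The learner does not know $\OPT$.

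\section{Low-Rank Matrix Analysis}
We begin with matrices. For $1\le r\le\min\{m,n\}$, define
\[
\Psi=\min\Big\{mn,\ r(m+n)+r\sqrt{\frac{mn}{\eps}}\Big\}+\frac{r(m+n)\sigma^2}{\eps}.
\]

\textbf{Theorem 1} (main theorem for matrices). \textit{Let $\cF$ be a class of $m\times n$ matrices of rank at most $r$, restricted to any pool, and let $\eps,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 uses $\tilde O(\Psi)$ labels and returns $\hat f\in\cF$ with}
\[
\|\hat f-y\|^2\le C\cdot\OPT+\eps .
\]

The proof is in the appendix. For square matrices with $\OPT=0$, a budget of $\ell$ labels gives error about $(rn/\ell)^2+\sigma^2rn/\ell$. The passive rate is $(1+\sigma^2)rn/\ell$. Adaptivity thus squares the part of the error that is due to unseen entries, and leaves the part due to noise unchanged.

The theorem also holds when each pool point is an arbitrary known linear measurement of the matrix. This covers $n$ tasks with a shared representation, where task $j$ predicts $x^\top Bw_j$ with $B\in\R^{m\times r}$ and has its own pool of inputs.

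\textbf{The role of $\kappa_L$.} For square matrices and $L\le rn$, we have $\kappa_L=O((rn/L)^2)$. Suppose the current error is $q$, and we hold an envelope of mass $\min\{1,q\kappa_L\}$. Sampling under it finds a mistake once in about $\min\{1/q,\kappa_L\}$ labels. About $L$ mistakes identify the next envelope, which is specified by fewer than $2L$ points. The step therefore costs about $L\min\{1/q,(rn/L)^2\}$ labels. This is largest at $L=rn\sqrt q$, where it equals $rn/\sqrt q$.

\section{General Polynomial Model Analysis}
The calculation above depends on the model only through $p$ and the growth of $R_L$. For a general model, define
\[
\Gamma(\eps)=\max_{1\le L\le2p}\ L\cdot\min\{1/\eps,\ \kappa_L\}.
\]

\textbf{Theorem 2} (main theorem for polynomial models). \textit{Let $\cF$ have $p$ parameters and degree at most $k$ on any pool, and let $\eps,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 uses
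$\tilde O\big(\Gamma(\eps)+p\sigma^2/\eps\big)$
labels and returns $\hat f\in\cF$ with $\|\hat f-y\|^2\le C\cdot\OPT+\eps$. Moreover,}
\[
\Gamma(\eps)\le3e\,p\,\eps^{-(1-1/k)} .
\]

For $k=1$ this recovers the known rate for linear models. As $k$ grows, it approaches the passive rate $p/\eps$. In between, active learning saves a factor of about $\eps^{-1/k}$ in the noiseless bound for every model of degree $k$. For example, phase retrieval and completion of squared Euclidean distances have $k=2$, and a linear network of depth $k$ has degree $k$.

\section{Hard Instances}\label{sec:hard}
\subsection{Construction}
We split the pool into blocks and hide a single $1$, called a \emph{needle}, in each block. Blocks along a diagonal can be filled independently by a matrix of rank one. To use rank $r$ fully, we let almost $r$ blocks share the same rows.

We describe the pool for tensors of order $k\ge2$. Fix positive integers $s\le r$, $g$ and $b_1,\dots,b_k$. By Behrend's theorem \cite{behrend}, there is a set $D\subseteq[s]$ with at least $se^{-C\sqrt{\log s}}$ elements in which $d+d'=2d''$ forces $d=d'=d''$. Index mode $j$ by $[g]\times[3s]\times[b_j]$. For $(a,c,d)\in[g]\times[s]\times D$, define the block
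\[
\big(\{(a,c+d)\}\times[b_1]\big)\times\prod_{j=2}^k\big(\{(a,c+2d)\}\times[b_j]\big).
\]
The pool is the union of these blocks, and $\mu$ is uniform. There are $Q=gs\cdot\#D$ disjoint blocks, each of size $B=b_1\cdots b_k$.

\subsection{Result}
We say that a learner \emph{succeeds} on a pool if it achieves error at most $\eps$ with probability at least $2/3$ for every target of rank at most $r$. It may be randomized and may output any function. Noise, if present, is Gaussian.

\textbf{Theorem 3} (lower bounds). \textit{The following hold in both settings.}
\begin{enumerate}
\item[(a)] \textit{For $m\times n$ matrices and $\eps\le1/120$, there is a pool on which success requires a budget of $\Omega(e^{-C\sqrt{\log r}}\,\Psi)$ labels.}
\item[(b)] \textit{For tensors of order $k\ge2$ and side $n$, with $(r/n)^k\le\eps\le14^{-k}$, there is a pool on which success requires $\Omega_k\big(e^{-C\sqrt{\log r}}\,rn\,\eps^{-(1-1/k)}+rn\sigma^2/\eps\big)$ labels.}
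\end{enumerate}

Part (a) matches Theorem 1. Part (b) matches Theorem 2 for tensors. With $r=1$, it shows that both terms of $p\,\eps^{-(1-1/k)}+p\sigma^2/\eps$ are necessary for every fixed $k\ge2$.

\subsection{Necessity of Adaptive Sampling}
For linear models, a good design can be chosen before any label is seen. For matrices it cannot. The next statement is a variant of the passive lower bounds in \cite{ks14}.

\textbf{Theorem 4.} \textit{Let $\mu$ be uniform on $[m]\times[n]$, with $\sigma=0$ and $\eps\le1/120$. A learner that fixes its queries in advance needs $\Omega(\min\{mn,\ r(m+n)/\eps\})$ labels to succeed.}

\section{Conclusion}
We determined how much active learning helps for low-rank and other polynomial models on arbitrary pools. Without noise, the optimal dependence on accuracy is $\eps^{-(1-1/k)}$ for degree $k$, and so $\eps^{-1/2}$ for matrices. The upper bound follows from applying an optimal-design bound to products of predictions. Three points remain open. Our algorithm searches exponentially large families. The constant in front of $\OPT$ is large. The bounds for rank $r$ differ by a factor $e^{O(\sqrt{\log r})}$, in addition to logarithms.

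\begin{thebibliography}{99}\small
\bibitem{adcock} B. Adcock, J. Cardenas, N. Dexter. CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions. NeurIPS, 2023.
\bibitem{balcan} M.-F. Balcan, H. Zhang. Noise-tolerant life-long matrix completion via adaptive sampling. NeurIPS, 2016.
\bibitem{bms} J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. J. Amer. Math. Soc., 2015.
\bibitem{barvinok} A. Barvinok. Approximating a norm by a polynomial. Geometric Aspects of Functional Analysis, 2003.
\bibitem{behrend} F. Behrend. On sets of integers which contain no three terms in arithmetical progression. PNAS, 1946.
\bibitem{cs} M. Campos, W. Samotij. Towards an optimal hypergraph container lemma. Preprint, 2024.
\bibitem{chenprice} X. Chen, E. Price. Active regression via linear-sample sparsification. COLT, 2019.
\bibitem{cxy} Y. Chen, X. Xi, C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
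\bibitem{cw} D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. J. Symbolic Comput., 1990.
\bibitem{dasgupta} S. Dasgupta. Coarse sample complexity bounds for active learning. NeurIPS, 2005.
\bibitem{eigel} M. Eigel, R. Schneider, P. Trunschke. Convergence bounds for empirical nonlinear least-squares. ESAIM: M2AN, 2022.
\bibitem{foucart} S. Foucart, D. Needell, R. Pathak, Y. Plan, M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986.
\bibitem{gj} P. Goldberg, M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
\bibitem{hy} S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
\bibitem{kw} J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
\bibitem{kleitman} D. Kleitman, K. Winston. On the number of graphs without 4-cycles. Discrete Math., 1982.
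\bibitem{klopp} O. Klopp. Noisy low-rank matrix completion with general sampling distribution. Bernoulli, 2014.
\bibitem{ks13} A. Krishnamurthy, A. Singh. Low-rank matrix and tensor completion via adaptive sampling. NeurIPS, 2013.
\bibitem{ks14} A. Krishnamurthy, A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619.
\bibitem{lhd} R. Lu, G. Huang, S. S. Du. On the power of multitask representation learning in linear MDP. arXiv:2106.08053.
\bibitem{pz} E. Price, Y. Zhou. A competitive algorithm for agnostic active learning. NeurIPS, 2023.
\bibitem{ramazanli} I. Ramazanli, B. P\'oczos. Optimal exact matrix completion under new parametrization. arXiv:2002.02431.
\bibitem{rbg} L. R\'onyai, L. Babai, M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. J. Amer. Math. Soc., 2001.
\bibitem{rs} I. Ruzsa, E. Szemer\'edi. Triple systems with no six points carrying three triangles. Colloq. Math. Soc. J\'anos Bolyai, 1978.
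\bibitem{st} D. Saxton, A. Thomason. Hypergraph containers. Invent. Math., 2015.
\bibitem{shtarkov} Y. Shtarkov. Universal sequential coding of single messages. Probl. Inf. Transm., 1987.
\bibitem{srebro} N. Srebro, N. Alon, T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. NeurIPS, 2004.
\bibitem{warren} H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc., 1968.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}
\section*{Proof Sketch}
The upper bound has two stages.
\begin{itemize}
\item \emph{From average error to a pointwise envelope.} A product $h(x_1)\cdots h(x_L)$ is linear in $R_L$ features of $h$. A design on the error functions $h$ thus bounds its supremum by its average (Lemma A.1). Revealing the points one at a time turns this into an envelope (Key Lemma).
\item \emph{From envelopes to a better model.} Algorithm 1 retains almost all of the error while shrinking the region (Lemma A.4). Refitting then divides the error by four (Lemma A.5).
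\end{itemize}
The lower bounds show that the needles of Section~\ref{sec:hard} can be placed independently, so most blocks must be searched separately.

\section{Upper Bound Analysis}
\subsection{Basic Lemmas}
\textbf{Lemma A.1} (Lifted design bound). \textit{For all $f\in\cF$, $q>0$ and $L\ge1$, we have $G(\emptyset)\le(q\kappa_L)^L$.}

\textit{Proof.} For $X=(x_1,\dots,x_L)$, let $v_X(h)=\prod_ah(x_a)$. Let $V$ be the span of these functions on $\cH$, and let $R=\dim V$. Expanding $\prod_a(g(x_a)-f(x_a))$ shows that $R\le R_L$. We may assume $R\ge1$. In the real setting, replace $\cH$ by its closure, which is compact. By continuity, this changes neither $R$ nor the bound $\|h\|^2\le q$.

We claim that there is a finitely supported distribution $\pi$ on $\cH$ with
\begin{equation}\label{eq:lafa}
\sup_{h\in\cH}|v(h)|^2\le R\cdot\E_{h\sim\pi}|v(h)|^2\qquad\text{for all }v\in V .
\end{equation}
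Let $\phi(h)\in\F^R$ list the values of a basis of $V$. The vectors $\phi(h)$ span $\F^R$.

In the exact setting, let $\pi$ be uniform on $R$ elements whose vectors form a basis. A nonzero $v$ is nonzero on one of them, which gives \eqref{eq:lafa}.

In the real setting, the Kiefer--Wolfowitz theorem \cite{kw} gives a finitely supported $\pi$ such that $\Sigma=\E_\pi\phi\phi^\top$ is invertible and $\phi(h)^\top\Sigma^{-1}\phi(h)\le R$ for all $h$. The features $\psi=(R\Sigma)^{-1/2}\phi$ then have Euclidean norm at most one and second moment matrix $I_R/R$. In other words, their LAFA criterion is $R$. For $v=\langle\beta,\psi\rangle$ we get $\sup v^2\le\beta^\top\beta=R\,\E_\pi v^2$, which is \eqref{eq:lafa}.

The design $\pi$ does not depend on $X$. Averaging \eqref{eq:lafa} over $X\sim\mu^L$ gives
\[
G(\emptyset)\le R\,\E_{h\sim\pi}\E_X\prod_a|h(x_a)|^2=R\,\E_{h\sim\pi}\|h\|^{2L}\le R_Lq^L. \qquad\qed
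\]

\textbf{Lemma A.2} (Cells measure error). \textit{For $c,c'>0$ and $h,h':\cX\to\F$:}
\begin{enumerate}
\item[(i)] $A_{c+c'}(h\pm h')\subseteq A_c(h)\cup A_{c'}(h')$;
\item[(ii)] $\rho(A_c(h))\le2\|h\|^2/c^2$;
\item[(iii)] \textit{if $c\ge1$ and $|h|\le1$ on $\cX$, then} $\|h\|^2\le c^2\big(\rho(A_c(h))+2^{-J}\big)$.
\end{enumerate}

\textit{Proof.} Part (i) is the triangle inequality. For $a\ge0$, the thresholds $t<a$ sum to at most $2a$. If $a\le1$, they sum to at least $a-2^{-J}$. Take $a=|h(x)|^2/c^2$ and average over $x$. \qed

\medskip
\textbf{Key Lemma.} \textit{Every member of $\cC_L$ has mass at most $\min\{1,q\kappa_L\}$. For every $h\in\cH$, some member of $\cC_L$ contains $A_4(h)$.}

\textit{Proof.} Since $\E_xG(S,x)=G(S)$, we have $\E_\mu w_S\le q\kappa_L$. Summing thresholds as in Lemma A.2 gives $\rho(C_S)\le\E_\mu w_S/8$. This proves the first claim.

For the second claim, it suffices to find $S$ of length less than $L$ with $|h|^2\le w_S$ everywhere. This is trivial for $h=0$, so let $h\ne0$. Start with $S=\emptyset$. While $S$ has length less than $L$ and some $x$ has $|h(x)|^2>w_S(x)$, append that $x$ to $S$. Each appended point has $h(x)\ne0$. Hence, at every length $j$,
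\[
G(S)\ge\|h\|^{2(L-j)}\prod_{a\le j}|h(x_a)|^2>0 .
\]
Suppose that $L$ points were appended. Multiplying the $L$ strict inequalities and using Lemma A.1 gives
\[
\prod_{a=1}^L|h(x_a)|^2>(q\kappa_L)^L\,\frac{G(x_1,\dots,x_L)}{G(\emptyset)}\ge G(x_1,\dots,x_L)\ge\prod_{a=1}^L|h(x_a)|^2 .
\]
This is a contradiction, so the process stops earlier, at the required $S$. \qed

\medskip
We next isolate the random events. Draw in advance an infinite sequence of labels for each $x$. Then $\bar y$ and all sets $M(g)$ are fixed, and they are independent of the algorithm's own randomness. Call the following sets \emph{relevant} to a batch: the sets $(C'\cap M(f))\setminus\Omega_i$ with $C'\in\cC_{2^i}$ in Algorithm 1, and the sets $M(g)$ with $g\in\cF$ in Algorithm 2.

\medskip
\textbf{Lemma A.3} (Good event). \textit{With probability at least $1-3\delta/4$, every cell satisfies $|\bar y(x,t)-y(x)|\le\sqrt t$, and every call $\textsc{Batch}(\Omega,K)$ satisfies, for all its relevant sets $A$,}
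\begin{equation}\label{eq:conc}
\rho(A\cap\Omega)\le2\hat\rho(A)+\lambda,\qquad\hat\rho(A)\le2\rho(A\cap\Omega)+\lambda .
\end{equation}

\textit{Proof.} By the sub-Gaussian tail bound, the first property fails at a given cell with probability at most $2e^{-\Lambda}=\delta/(2NJ)$. There are $NJ$ cells.

Now condition on the labels and on the history before a batch. Its relevant sets are then fixed, and there are at most $K$ of them. For Algorithm 2 this count is Technical Lemma T.2. Apply Technical Lemma T.1 with $u=\ln(2K/\delta')$ to the number of draws in each set. The batch size is at least $2\rho(\Omega)u/\lambda$, so \eqref{eq:conc} fails with probability at most $\delta'$. There are $s^\star(IT+1)$ batches, which contribute at most $\delta/4$ in total. \qed

\medskip
Fix a comparator $f^\star\in\cF$. Let $\eta=\|f^\star-y\|^2$ and $E=A_1(f^\star-y)$, so that $\rho(E)\le2\eta$. On the good event, the triangle inequality gives, for every $g\in\cF$,
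\begin{equation}\label{eq:incl}
M(g)\subseteq A_1(g-y),\qquad M(f^\star)\subseteq E,\qquad A_4(g-f^\star)\subseteq M(g)\cup E .
\end{equation}
Call an epoch \emph{valid} if $\|f-f^\star\|^2\le q$ and $\eta\le\alpha/8=2^{-14}q$.

\medskip
\textbf{Lemma A.4} (The region retains the error). \textit{In every epoch, $\rho(\Omega_i)\le T\min\{1,q\kappa_{2^i}\}$ for $0\le i\le I$. On the good event, every valid epoch also satisfies $\rho(A_4(f^\star-f)\setminus\Omega_I)\le\alpha$.}

\textit{Proof.} The set $\Omega_i$ lies in a union of at most $T$ members of $\cC_{2^i}$. The Key Lemma gives the first claim.

Let $W=A_4(f^\star-f)\cap M(f)$. In a valid epoch $f^\star-f\in\cH$, so the Key Lemma gives $W\subseteq\Omega_0$. By \eqref{eq:incl} and Lemma A.2,
\[
\rho(M(f))\le2\|f-y\|^2\le2(\sqrt q+\sqrt\eta)^2\le8q .
\]
Fix a level $i\ge1$, and choose $C^\star\in\cC_{2^i}$ containing $W$. In a given round, define the gain of a container $C'$ by
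$\gamma(C')=\rho\big((C'\cap M(f)\cap\Omega_{i-1})\setminus\Omega_i\big)$,
and let $\hat\gamma(C')$ be its estimate from the batch. By \eqref{eq:conc} and the choice of $\hat C$,
\[
\gamma(C^\star)\le2\hat\gamma(C^\star)+\lambda\le2\hat\gamma(\hat C)+\lambda\le4\gamma(\hat C)+3\lambda .
\]
The gains of the $T$ chosen containers are masses of disjoint subsets of $M(f)$. So some round has $\gamma(\hat C)\le8q/T=\lambda/4$, and in that round $\gamma(C^\star)\le4\lambda$. As $\Omega_i$ only grows, $\gamma(C^\star)$ never increases. At the end of the level we therefore have
\[
\rho\big((W\cap\Omega_{i-1})\setminus\Omega_i\big)\le4\lambda .
\]
Summing over levels gives $\rho(W\setminus\Omega_I)\le4I\lambda\le\alpha/2$. Finally, \eqref{eq:incl} gives $A_4(f^\star-f)\subseteq W\cup E$, and $\rho(E)\le\alpha/4$. \qed

\medskip
\textbf{Lemma A.5} (One epoch). \textit{On the good event, a valid epoch ends with a model $g$ satisfying $\|g-f^\star\|^2\le q/4$.}

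\textit{Proof.} The comparator meets the three conditions in line 5 of Algorithm 2. The first holds by validity and the second by Lemma A.4. For the third, \eqref{eq:conc} and \eqref{eq:incl} give $\hat\rho(M(f^\star))\le4\eta+\lambda\le\alpha$. So some $g$ meeting the conditions is selected.

We bound the mass of $A=A_8(g-f^\star)$ in two parts. By Lemma A.2(i), $A\subseteq A_4(g-f)\cup A_4(f^\star-f)$, and so $\rho(A\setminus\Omega)\le2\alpha$. By \eqref{eq:incl}, $A\subseteq M(g)\cup E$, and so \eqref{eq:conc} gives
\[
\rho(A\cap\Omega)\le2\alpha+\lambda+2\eta\le3\alpha .
\]
Every epoch has $q>\eps_0$, which implies $2^{-J}\le\alpha$. Lemma A.2(iii) now gives
$\|g-f^\star\|^2\le64\cdot6\alpha\le q/4$. \qed

\subsection{Proof of Theorem 2}
\textbf{Error.} Work on the good event. Let $f_s$ be the model at the start of epoch $s$, and let $q_s=4^{-s}$. We have $\|f_0-f^\star\|^2\le1$.

If $\eta\le2^{-14}q_s$ for all $s<s^\star$, then Lemma A.5 and induction give $\|\hat f-f^\star\|^2\le\eps_0$. Otherwise, let $s$ be the first epoch with $q_s<2^{14}\eta$. The same induction gives $\|f_s-f^\star\|\le\sqrt{q_s}$. Each epoch $s'\ge s$ moves the model by at most $\sqrt{q_{s'}}$, whether or not it is valid. Hence $\|\hat f-f^\star\|\le3\sqrt{q_s}\le384\sqrt\eta$.

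In both cases $\|\hat f-y\|\le385\sqrt\eta+\sqrt{\eps_0}$. Put $C_0=2\cdot385^2$, and choose $f^\star$ with $\eta\le\OPT+\eps_0/C_0$. Then $\|\hat f-y\|^2\le C_0\OPT+3\eps_0=C_0\OPT+\eps$.

\textbf{Labels.} Consider a call $\textsc{Batch}(\Omega,K)$ with $\Omega=\Omega_i$. Put $L=2^i\le2p$ and $u=\ln(2K/\delta')$. In both algorithms $u=\tilde O(L)$; for Algorithm 2 this uses $2^I\ge p$. Lemma A.4 and $q>\eps/3$ give
\[
\rho(\Omega)u/\lambda=\tilde O\big(L\min\{1/q,\kappa_L\}\big)=\tilde O(\Gamma(\eps)).
\]
A probe at $(x,t)$ costs at most $1+2\sigma^2\Lambda/t$ labels. This quantity is at most $\nu:=1+2^{J+1}\sigma^2\Lambda=\tilde O(1+\sigma^2/\eps)$. Its mean for one draw is at most
\[
1+\frac{2\sigma^2\Lambda}{\rho(\Omega)}\sum_{(x,t)\in\Omega}\mu(x)\le1+\frac{2\sigma^2\Lambda J}{\rho(\Omega)} .
\]
The batch has at most $1+2\rho(\Omega)u/\lambda$ draws. So the sum of these cost bounds has mean at most
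\[
\nu+\frac{2\rho(\Omega)u}{\lambda}+\frac{4\sigma^2\Lambda Ju}{\lambda}=\tilde O\Big(\Gamma(\eps)+\frac{p\sigma^2}{\eps}\Big).
\]
By Technical Lemma T.1, the sum exceeds twice its mean plus $\nu\ln(1/\delta')$ with probability at most $\delta'$. There are $\tilde O(1)$ batches, and these events add at most $\delta/4$ to the failure probability. This proves the label bound.

\textbf{The bound on $\Gamma$.} A product of at most $L$ predictions has degree at most $kL$ in $\theta$. Hence
$R_L\le\binom{p+kL}{kL}\le\big(e(1+p/(kL))\big)^{kL}$.
A minimum is at most any weighted geometric mean, so for $L\le2p$,
\[
L\min\{1/\eps,\kappa_L\}\le L\,\kappa_L^{1/k}\,\eps^{-(1-1/k)}\le e(L+p/k)\,\eps^{-(1-1/k)}\le3ep\,\eps^{-(1-1/k)} . \qquad\qed
\]

\subsection{Proof of Theorem 1}
Apply Theorem 2 with $p=r(m+n)$. Any linear measurement of $UV^\top$ is linear in the $rm$ entries of $U$ and linear in the $rn$ entries of $V$. Therefore
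\[
R_L\le\binom{rm+L}{L}\binom{rn+L}{L},\qquad L\kappa_L\le e^2\Big(L+p+\frac{r^2mn}{L}\Big).
\]
Since $\min\{L/\eps,\ e^2r^2mn/L\}\le er\sqrt{mn/\eps}$, we get $\Gamma(\eps)\le3e^2p+er\sqrt{mn/\eps}$.

The measurement is also linear in the $mn$ entries of the matrix, so $R_L\le\binom{mn+L}{L}$. As $p\le2mn$, this gives $\Gamma(\eps)\le e(2p+mn)\le5e\,mn$. The two bounds together prove the theorem. \qed

\subsection{Technical Lemmas}
\textbf{Technical Lemma T.1.} \textit{Let $Y$ be a sum of independent $[0,1]$-valued variables, and let $u>0$. Each of the events $Y>2\E Y+u$ and $\E Y>2Y+2u$ has probability at most $e^{-u}$.}

\textit{Proof.} Convexity gives $\E e^Y\le e^{(e-1)\E Y}\le e^{2\E Y}$ and $\E e^{-Y}\le e^{-(1-1/e)\E Y}\le e^{-\E Y/2}$. Apply Markov's inequality. \qed

\medskip
\textbf{Technical Lemma T.2.} \textit{Fix $\ell\ge1$ triples $(x_i,v_i,c_i)$ with $v_i\in\F$ and $c_i\ge0$. As $g$ ranges over $\cF$, there are at most $(44k\ell)^p$ different sets $\{i:|g(x_i)-v_i|>c_i\}$.}

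\textit{Proof.} In the exact setting, the set is determined by which of $\ell$ polynomials of degree at most $k$ vanish. Over any field, the number of such zero patterns is at most $\binom{k\ell+p}{p}\le(k\ell+1)^p$ \cite{rbg}.

In the real setting, the set is determined by the signs of the polynomials $(f_\theta(x_i)-v_i)^2-c_i^2$. Warren's theorem \cite{warren}, in the form given in \cite{gj}, states that $\ell'\ge p$ real polynomials of degree at most $d$ in $p$ variables have at most $(8ed\ell'/p)^p$ sign patterns in $\{-,0,+\}^{\ell'}$. Take $d=2k$, and pad the list to length $\ell'=\max\{\ell,p\}\le\ell p$. \qed

\section{Lower Bound Analysis}
In each argument we draw the target at random and show that the error exceeds $\eps$ with probability greater than $1/3$. Some fixed target then defeats the learner. When the target takes values in $\{0,1\}$, we round each prediction to a nearest element of $\{0,1\}$. A wrong rounded prediction has loss at least $1/4$ before rounding.

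\subsection{Basic Lemmas}
\textbf{Lemma B.1.} \textit{Suppose the pool consists of $Q$ disjoint blocks and the learner makes one guess per block. Let $\tau\ge0$ be an integer. Suppose that, for each block, the probability that it receives at most $\tau$ queries and is guessed correctly is at most $0.55$. If the budget is at most $Q(\tau+1)/20$, then more than $Q/10$ guesses are wrong with probability greater than $1/3$.}

\textit{Proof.} By Markov's inequality, with probability at least $1-0.55/0.85>1/3$, fewer than $0.85Q$ blocks are guessed correctly with at most $\tau$ queries. At most $Q/20$ blocks receive more than $\tau$ queries. \qed

\medskip
\textbf{Lemma B.2} (Free entries). \textit{Let $\eps\le1/64$. Suppose $\mu$ is uniform on $Q$ points whose values can be set independently. Then success requires $\Omega(Q(1+\sigma^2/\eps))$ labels.}

\textit{Proof.} Draw the values independently and uniformly from $\{0,1\}$ in the exact setting, and from $\{\frac12\pm4\sqrt\eps\}$ in the real setting. Each point is a block, and the guess is a value nearest to the prediction. Let $\tau=\lfloor\sigma^2/(1600\eps)\rfloor$.

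The two possible laws of the first $\tau$ labels at a point are identical if $\tau=0$. Otherwise, Pinsker's inequality bounds their total variation distance by $4\sqrt{\tau\eps}/\sigma\le0.1$. No guess that uses at most these labels at that point is correct with probability above $0.55$. Lemma B.1 applies, and each wrong guess adds at least $16\eps/Q$ to the error. \qed

\medskip
\textbf{Lemma B.3} (Independent needles). \textit{In the pool of Section~\ref{sec:hard}, choose any one entry in each block. The indicator of the chosen entries is the restriction to the pool of a tensor of CP rank at most $s$.}

\textit{Proof.} For $c\in[s]$, let $u_c^{(j)}$ be the indicator vector of the mode-$j$ indices of the needles in the blocks $(\cdot,c,\cdot)$. Consider $\sum_{c}u_c^{(1)}\otimes\dots\otimes u_c^{(k)}$.

Suppose the term $c'$ is nonzero at some entry of block $(a,c,d)$. Modes one and two show that $c+d=c'+d'$ and $c+2d=c'+2d''$ for some $d',d''\in D$. Subtracting gives $d+d'=2d''$. Hence $d'=d$ and $c'=c$.

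So only the term $c$ contributes to this block. For fixed $c$, different pairs $(a,d)$ use disjoint index ranges in every mode. Each $u_c^{(j)}$ thus has exactly one $1$ in the range of the block, and the product is the indicator of its needle. \qed

\medskip
\textbf{Lemma B.4} (Searching the blocks). \textit{If $4\le B\le1/(40\eps)$, success on the pool of Section~\ref{sec:hard} requires more than $QB/80$ labels, even without noise.}

\textit{Proof.} Place the needles independently and uniformly, as Lemma B.3 allows. Call a block correctly guessed if all its rounded predictions are correct. Let $\tau=\lfloor B/4\rfloor$.

Fix a block, the other needles, and the learner's randomness. Answer $0$ to each query in this block, until the learner stops or is about to make its $(\tau+1)$-st query there. This run inspects at most $\tau$ entries of the block. If the needle is not among them, the true run agrees with this run. It then either makes more than $\tau$ queries in the block, or returns a fixed output, which is correct for at most one needle position.

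The probability in Lemma B.1 is thus at most $(\tau+1)/B\le1/2$, and $Q(\tau+1)/20\ge QB/80$. If more than $Q/10$ blocks are wrong, the error exceeds $1/(40B)\ge\eps$. \qed

\subsection{Proof of Theorem 3}
It suffices to obtain each term of the bound on some pool, and then take the hardest pool.

\textbf{Part (a).} Assume $m\le n$. The $rn$ entries in the first $r$ rows can be set independently. Lemma B.2 therefore gives the bound $\Omega(r(m+n)(1+\sigma^2/\eps))$. It remains to obtain $\min\{mn,r\sqrt{mn/\eps}\}$, up to the stated factor.

Let $h_0=\lceil3\sqrt{\eps mn}\rceil$, and note that $h_0\le6\sqrt{\eps mn}$ whenever $h_0\ge2$. First suppose $m<12h_0$. If $h_0=1$, then $mn<12rn$. If $h_0\ge2$, then $m<72\sqrt{\eps mn}$, which gives $r\sqrt{mn/\eps}<72rn$. In both cases the bound already proved suffices.

Now suppose $m\ge12h_0$. Take
\[
s=\min\{r,h_0\},\quad g=\lceil h_0/s\rceil,\quad h=gs\in[h_0,2h_0],\quad b_1=\Big\lfloor\frac m{3h}\Big\rfloor,\quad b_2=\Big\lfloor\frac n{3h}\Big\rfloor .
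\]
The construction fits inside $[m]\times[n]$, and $b_1,b_2\ge2$. Also
\[
\frac{mn}{36h^2}\le B\le\frac{mn}{9h^2}\le\frac1{81\eps}.
\]
So Lemma B.4 applies, with
\[
QB\ge\frac{\#D\cdot mn}{36h}\ge e^{-C\sqrt{\log r}}\,\frac{s\,mn}{72h_0}.
\]
If $s=h_0$, then $smn/h_0=mn$. Otherwise $s=r$ and $h_0\ge2$, so $smn/h_0\ge\frac16r\sqrt{mn/\eps}$.

\textbf{Part (b).} The entries $(i,j,1,\dots,1)$ with $i\le r$ and $j\le n$ can be set independently. Lemma B.2 gives the noise term.

For the other term, take $s=r$ and $b_1=\dots=b_k=b=\lfloor\eps^{-1/k}/7\rfloor$. The range of $\eps$ gives $b\ge2$ and $3rb\le n$. Take $g=\lfloor n/(3rb)\rfloor\ge n/(6rb)$. Then $4\le B=b^k\le1/(49\eps)$, so Lemma B.4 applies. Finally,
\[
QB\ge\frac{\#D\cdot n\,b^{k-1}}{6}\ge\frac{e^{-C\sqrt{\log r}}}{6\cdot14^{k-1}}\;rn\,\eps^{-(1-1/k)} . \qquad\qed
\]

\subsection{Proof of Theorem 4}
Assume $m\le n$, and let $a=\lceil60\eps m/r\rceil$. Either $a=1$ or $a\le120\eps m/r$, so $ra\le m$. Choose $r$ disjoint groups of $a$ rows uniformly at random. For each group, draw an independent uniform vector in $\{0,1\}^n$ and copy it into all rows of the group. Set the other rows to zero. The matrix has rank at most $r$.

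Each entry lies in a chosen row with probability $ra/m$. Suppose the learner fixes at most $mn/(10a)$ queries in advance. In expectation, these touch at most $rn/10$ of the $rn$ pairs (group, column). Guess the bit of each pair by a majority vote of its $a$ rounded predictions. For an untouched pair, this guess is correct with probability $1/2$. The expected number of correct guesses is thus at most $0.55rn$.

By Markov's inequality, more than $0.15rn$ guesses are wrong with probability greater than $1/3$. Each wrong guess adds at least $a/(8mn)$ to the error, for a total above $0.15ra/(8m)>\eps$. Success therefore requires more than
\[
\frac{mn}{10a}\ge\min\Big\{\frac{mn}{10},\ \frac{rn}{1200\eps}\Big\}
\]
labels. \qed

\end{document}
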